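# The Optimal Accuracy Exponent for Large-Scale Fine-Tuning with Measured Exogenous Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**—When a control system is fine-tuned in the field, every experiment meets a new exogenous input (demand, disturbances), which can be recorded but not chosen or repeated. Kosmatopoulos and Kouvelas proposed to speed up fine-tuning by learning how the performance depends on this input. We determine how much can be gained in this way.

We assume that the performance index is unknown, possibly nonconvex, and has a Lipschitz gradient jointly in the $n$ controller parameters and the $m\ge2$ inputs, and that its average is bounded below. The inputs are independent and identically distributed and may be unbounded. They need only a finite variance if $m\ge5$, and a finite fifth moment otherwise. With exact measurements, our algorithm finds an $\epsilon$-stationary point of the average performance in $\epsilon^{-(6m+10)/(m+5)}$ experiments, up to a factor $n^3$, logarithms and constants depending on $m$. No smaller exponent is valid for all $n$, even for algorithms that know all future inputs. For algorithms that ignore the inputs, no exponent below $6$ is valid for all $n$. Measurement errors of variance $\sigma^2\le1$ add a term $\sigma^2\epsilon^{-6}$, which is optimal in the same sense.

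**Index Terms**—Adaptive fine-tuning, simultaneous perturbation stochastic approximation (SPSA), exogenous inputs, control variates, minimax complexity.

## I. INTRODUCTION

The parameters of a large control system, such as a traffic control system, are usually adjusted by experiment. A parameter vector $\theta$ is applied for one day, the day brings an exogenous input $x$, and a performance index $J(\theta,x)$ is measured. The aim is to optimize the average $F(\theta)=E[J(\theta,x)]$. The difficulty is that the daily change of $x$ affects $J$ far more than a small change of $\theta$ does.

Three approaches to reaching $|\nabla F|\le\epsilon$ can be distinguished.

- The Kiefer–Wolfowitz and SPSA algorithms [9], [16] treat the effect of $x$ as noise. For indices with a Lipschitz gradient and finite variance, methods of this type need $O(\epsilon^{-6})$ experiments [3].
- In a simulator, one input can be replayed with several parameter vectors. Then $O(\epsilon^{-4})$ evaluations suffice [7], or $O(\epsilon^{-3})$ with variance reduction [5]. A real plant offers no replay.
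- Kosmatopoulos and Kouvelas [10], building on [11], record or predict $x$ and learn a local model of $J(\theta,x)$ from recent experiments. Their simulations show a large advantage over SPSA. Their analysis concerns transient behavior and convergence to a neighborhood of a stationary point, and gives no rate.

This leaves open whether learning provably reduces the number of experiments, and by how much. We answer both questions. Under the assumptions of Section IV, for $m\ge 2$ and exact measurements, the best exponent of $1/\epsilon$ that holds for all $n$ is

$$\kappa_m=\frac{6m+10}{m+5}=6-\frac{20}{m+5}.$$

Without the recorded inputs, no exponent below $6$ holds for all $n$. Perfect forecasts of the inputs do not improve on $\kappa_m$.

The following heuristic explains the exponent. A model with error $r^2$ costs $r^{-m}$ experiments and stays valid while $\theta$ moves a distance $r$. The descent path has length $1/\epsilon$, so learning costs $r^{-m-1}/\epsilon$ in total. The model error acts as noise and costs $r^4\epsilon^{-6}$. The two costs balance at $r=\epsilon^{5/(m+5)}$.

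Two obstacles separate this calculation from a proof. First, rare and large inputs cannot be learned to accuracy $r^2$, and $J$ may even have infinite variance. We use each input only with a perturbation whose size matches how well that input has been learned. Second, an algorithm might reuse its models, skip parts of the path, or exploit nearly equal inputs. The lower bound excludes all such strategies.

Several ingredients are known. Subtracting a fitted function to accelerate Monte Carlo integration goes back to Bakhvalov [2]; see also [4], [13]. Control variates are used with stochastic gradients in [12] and with zeroth-order gradient estimates in [15]. Our lower bound uses a hidden descending channel, an idea of Vavasis [17], with nested rooms as in Zhou, Liu and Suzuki [19] and Ou, Paudice and Wang [14]. Those two papers prove the exponent $2$ for exact queries of $F$ in fixed dimension. Gaussian random features are used against sample reuse in [18]. To our knowledge, the complexity with observed but uncontrolled inputs has not been determined before.

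### A. Notations

The Euclidean norm is $|\cdot|$, and $e_1,\dots,e_n$ is the standard basis. The symbols $E_x,P_x$ refer to a fresh input, with everything else held fixed. Unless stated otherwise, $C,c$ are positive constants that depend only on $m$.

For a finite list of vectors, $\operatorname{med}$ denotes a member that minimizes the radius of the smallest ball centered at it and containing more than half of the list (see [8]). If more than half of the list is within $a$ of a vector $v$, then

$$|\operatorname{med}-v|\le 3a. \tag{1.1}$$

Indeed, the minimal radius is at most $2a$, and two majorities intersect.

### B. Local Affine Predictors

A point $x\in\mathbb R^m$ is *$\rho$-covered* by $x_1,\dots,x_S$ if there are affinely independent points $x_a$, $a\in A$, all within distance $\rho$ of $x$, and weights $\alpha_a\in[-1,1]$ with

$$\sum_{a\in A}\alpha_a=1,\qquad \sum_{a\in A}\alpha_ax_a=x.$$

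Note that $|A|\le m+1$. Given values $y_a$, the *prediction* at $x$ is $\sum_a\alpha_ay_a$, where $A$ is the first admissible set in a fixed order. If $\nabla f$ is 1-Lipschitz, Taylor expansion at $x$ gives

$$\Big|\sum_a\alpha_af(x_a)-f(x)\Big|\le\tfrac12(m+1)\rho^2. \tag{1.2}$$

## II. PROBLEM FORMULATION: FINE-TUNING WITH FEW EXPERIMENTS

As in [10], the plant, the controller and the cost criterion are summarized by an unknown function $J:\mathbb R^n\times\mathbb R^m\to\mathbb R$. In experiment $k$ the algorithm applies $\theta_k$ and then observes $x_k$ and

$$J_k=J(\theta_k,x_k)+\zeta_k. \tag{2.1}$$

The error $\zeta_k$ has variance at most $\sigma^2$, where $\sigma\in[0,1]$ is known. Exact measurement is the case $\sigma=0$.

An *algorithm with budget $T$* makes at most $T$ experiments and returns a vector $\hat\theta$. Its decisions are measurable functions of the past observations and a random seed. It *succeeds* if

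$$|\nabla F(\hat\theta)|\le\epsilon,\qquad F(\theta)=E_xJ(\theta,x).$$

A *clairvoyant* algorithm is also given the whole input sequence in advance. An *input-blind* algorithm, such as SPSA, never sees the inputs.

The quantity that governs the budget is

$$\mathcal T=\max\{\epsilon^{-\kappa_m},\ \sigma^2\epsilon^{-6}\}. \tag{2.2}$$

## III. THE PROPOSED ALGORITHM

Let $\delta\in(0,1/2)$ be the allowed failure probability, and put

$$r_0=\epsilon^{5/(m+5)},\qquad r=\max\{r_0,\sqrt\sigma\},\qquad \lambda=\ln\frac{2n}{\epsilon\delta}.$$

Then $\epsilon\le r\le1$ and $\mathcal T=r^4\epsilon^{-6}$. Let $\bar j$ be the largest integer with $2^{10\bar j/7}\le r_0^{-m}$. For $0\le j\le\bar j$ define the resolutions and perturbation sizes

$$\rho_j=2^jr,\qquad h_j=\min\{\rho_j,\ c_1\epsilon\,2^{4j/3}\}.$$

The sample sizes are

$$S=\lceil(n+1)r_0^{-m}\rceil,\quad B=\lceil C_1\lambda\rceil,\quad N=\lceil C_1\lambda n^3r^4\epsilon^{-4}\rceil,\quad N_0=\lceil C_1n\mathcal T\rceil.$$

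The constants $c_1$ (small) and $C_1$ (large) depend only on $m$.

The algorithm keeps a *nominal* vector $\theta$, initially $0$. It first records $nB$ *reference batches* of $N_0$ inputs each, with the parameters held at $0$. Then, for $s=0,\dots,K-1$, where $K=\lceil9/\epsilon^2\rceil$, it takes the following steps.

**1) Learning phase.** This step is taken only if $s$ is a multiple of $\lceil r/\epsilon\rceil$. Let the *anchor* $\vartheta$ be a point of $(r/\sqrt n)\mathbb Z^n$ nearest to $\theta$. Discard the old models and build $B$ new ones, each from its own experiments, as follows.

For every $j\le\bar j$, make $S$ experiments at each of the points

$$\vartheta_{j0}=\vartheta,\qquad \vartheta_{ji}=\vartheta+\rho_je_i\quad(1\le i\le n).$$

Let $j(x)$ be the smallest $j$ for which $x$ is $\rho_j$-covered by the inputs of each of these $n+1$ data sets. Put $j(x)=\infty$ if there is none. For $j=j(x)<\infty$, let $y_i(x)$ be the prediction from the data at $\vartheta_{ji}$, and set

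$$\hat g_i(x)=\frac{y_i(x)-y_0(x)}{\rho_j},\qquad \hat J(\theta',x)=y_0(x)+\hat g(x)^\top(\theta'-\vartheta). \tag{3.1}$$

For $j(x)=\infty$ set $\hat g(x)=0$ and $\hat J(\cdot,x)=0$. Finally, let $\bar g$ be the med of the averages of $\hat g$ over the reference batches.

**2) Gradient phase.** For each model, make $N$ *probes*. In a probe, draw $l$ uniformly from $\{0,\dots,\bar j\}$ and $u$ uniformly from the unit sphere. Apply $\theta_k=\theta+h_lu$ and compute

$$G=(\bar j+1)\,\mathbf 1\{j(x_k)=l\}\,\frac n{h_l}\big(J_k-\hat J(\theta_k,x_k)\big)u. \tag{3.2}$$

The gradient estimate of the model is $\bar g$ plus the average of its $N$ values of $G$. Let $g$ be the med of the $B$ estimates.

**3) Update.** If $|g|\le3\epsilon/4$, stop and return $\theta$. Otherwise replace $\theta$ by $\theta-(\epsilon/2)g/|g|$.

If the algorithm has not stopped after $K$ iterations, it returns the current $\theta$. In every gradient phase,

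$$|\theta-\vartheta|\le r/2+(\lceil r/\epsilon\rceil-1)\epsilon/2\le r. \tag{3.3}$$

*Remark 1:* The indicator in (3.2) pairs poorly learned inputs with large perturbations. This limits their contribution to the variance, while their rarity limits the bias. Because $l$ is drawn at random, no forecast of $x_k$ is needed.

## IV. MAIN RESULTS

We use three assumptions. Let $q=2$ if $m\ge5$, and $q=5$ if $2\le m\le4$.

- **(A1)** $\nabla J$ is 1-Lipschitz on $\mathbb R^n\times\mathbb R^m$, and $F(0)-\inf F\le1$.
- **(A2)** The inputs are i.i.d. and independent of the seed, with $E|x_k|^q\le1$.
- **(A3)** The conditional law of $\zeta_k$, given the seed, all inputs and the earlier errors, depends only on $(\theta_k,x_k)$. It has mean zero and variance at most $\sigma^2$.

The law of the inputs is unknown and need not have a density. By (A1) and (A2), $F$ is finite and $\nabla F=E_x\nabla_\theta J$ is 1-Lipschitz.

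**Theorem 1:** Let $m\ge2$. There are $c_1,C_1,C,\epsilon_0>0$, depending only on $m$, such that the following hold under (A1)–(A3) for all $n\ge1$, $\epsilon\le\epsilon_0$, $\sigma\in[0,1]$ and $\delta\in(0,1/2)$.

(a) The algorithm of Section III makes at most
$$C\,n^3\,\mathcal T\,\ln^2\frac{2n}{\epsilon\delta}$$
experiments.

(b) With probability at least $1-\delta$, it succeeds, and every update of the nominal vector lowers $F$ by at least $\epsilon^2/8$.

*Proof:* See Appendix B. ∎

**Theorem 2:** Let $m\ge2$ and $\eta\in(0,1)$. There are $n_0(\eta)$ and $\epsilon_0(m,\eta)>0$ such that the following hold for all $n\ge n_0$, $\epsilon\le\epsilon_0$ and $\sigma\in[0,1]$.

(a) If an algorithm, clairvoyant or not, succeeds with probability at least $1/2$ on every problem satisfying (A1)–(A3), then its budget is at least $\epsilon^\eta\,\mathcal T$. This is already true for one known input law supported in the unit ball.

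(b) If $\sigma^2\ge\epsilon^{20/(m+5)}$, the same bound holds for the subclass in which $J$ does not depend on $x$ and the errors are i.i.d. $\mathcal N(0,\sigma^2)$.

*Proof:* See Appendix C. ∎

The two theorems have the following meaning for large $n$.

- Optimal use of the recorded inputs reduces their effect to that of a noise with standard deviation $\epsilon^{10/(m+5)}$. Smaller measurement errors do not change the exponent, and larger ones determine it.
- The algorithm of Theorem 1 sees each input only after the experiment. By Theorem 2, forecasting cannot improve its exponent.

*Remark 2 (Imperfect estimates):* In [10] only an estimate $\bar x_k$ of the input is available. Suppose that the index is measured exactly and $x_k=\bar x_k+d_k$. Suppose also that the pairs $(\bar x_k,d_k)$ are i.i.d., $d_k$ is independent of $\bar x_k$, $E|d_k|^2\le\sigma^2$, $\bar x_k$ satisfies (A2), and $J$ satisfies (A1) and is 1-Lipschitz in $x$. Then $E_dJ(\theta,\bar x+d)$ satisfies (A1) with the same average $F$, and its difference from $J_k$ satisfies (A3). Theorem 1 therefore applies with $\bar x_k$ as the input.

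The last result separates learning from all methods of SPSA type.

**Corollary 1:** Let $m\ge2$, $\eta\in(0,1)$ and $\sigma=0$. For $n\ge n_0(\eta/2)$ and all sufficiently small $\epsilon$, an input-blind algorithm that succeeds with probability at least $1/2$ under (A1)–(A3) has budget at least $\epsilon^{-6+\eta}$.

*Proof:* Take $J(\theta,x)=F(\theta)+x^{(1)}$, where the first input coordinate is $\mathcal N(0,1/4)$ and the others vanish. Then (A2) holds, and an input-blind algorithm sees $F$ with Gaussian errors of variance $1/4$. Apply Theorem 2(b) with $\sigma=1/2$ and $\eta/2$. ∎

## V. COMPARISON OF THE RATES

**Table 1:** Exponent of $1/\epsilon$ for large $n$ and exact measurements.

| $m$ | 2 | 3 | 4 | 5 | 15 | 60 |
|---|---|---|---|---|---|---|
| Inputs ignored (lower bound) | 6 | 6 | 6 | 6 | 6 | 6 |
| Inputs recorded or foreseen (optimal) | 22/7 | 7/2 | 34/9 | 4 | 5 | 74/13 |

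The ideal benchmark in [10] is gradient descent with full knowledge of $\nabla_\theta J$, whose standard guarantee is $O(\epsilon^{-4})$ steps [7]. For large $n$, model-free fine-tuning reaches this exponent exactly when $m\le5$. At $m=60$, the input dimension in the motorway example of [10], the gain in the exponent is small. A larger gain there must come from structure beyond (A1)–(A3).

The results have four limitations. We do not claim that the factor $n^3$ is optimal, and our constants grow quickly with $m$. Theorem 2 leaves room for better exponents when $n$ is small. For $m=1$ we obtain only the upper bound inherited from $m=2$. Finally, the monotonicity in Theorem 1(b) concerns the nominal vector. Individual experiments may use large perturbations, so we do not claim the experiment-by-experiment safety sought in [10].

## VI. CONCLUSIONS

For smooth performance indices and i.i.d. inputs satisfying (A2), learning the dependence on the exogenous inputs saves a power of $1/\epsilon$ over every input-blind method when the measurements are exact and the system is large. The best possible saving is $\epsilon^{-20/(m+5)}$, up to an arbitrarily small power. It is attained by local models that are rebuilt periodically, which supports the basic design proposed in [10].

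## APPENDIX A: TECHNICAL PROOFS

The first lemma combines exchangeability with the barycentric spanners of [1].

**Lemma 1:** Let $X_0,\dots,X_S$ be i.i.d. in $\mathbb R^m$. Let $Q$ be a disjoint union of $\nu$ measurable cells of diameter at most $\rho$. The probability that $X_0$ lies in $Q$ and is not $\rho$-covered by $X_1,\dots,X_S$ is at most $(m+1)\nu/(S+1)$.

*Proof:* In each occupied cell, choose sample points that span a simplex of maximal volume within the affine hull of the cell's sample points. By Cramer's rule, every other sample point in the cell has barycentric coordinates in $[-1,1]$. Hence at most $(m+1)\nu$ of the $S+1$ points lie in $Q$ without being covered by the others. Exchangeability gives the claim. ∎

For a model with anchor $\vartheta$, write $p_j=P_x(j(x)=j)$. For $j=j(x)<\infty$ put

$$Z(x)=\frac{|y_0(x)-J(\vartheta,x)|}{\rho_j^2}+\frac{|\hat g(x)-\nabla_\theta J(\vartheta,x)|}{\rho_j},$$

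and let

$$V=E_x\Big[\mathbf 1\{j(x)<\infty\}\,\big(1+Z(x)^2\big)\,\rho_{j(x)}^4/h_{j(x)}^2\Big].$$

**Lemma 2:** There are $c_1,\epsilon_0,C_2$ such that, for $\epsilon\le\epsilon_0$ and any anchor, a model satisfies

$$\sum_{j\le\bar j}p_jh_j+4p_\infty^{1-1/q}\le\frac\epsilon{36},\qquad V\le C_2\,nr^4\epsilon^{-2} \tag{A.1}$$

with probability at least $0.95$. We call such a model *good*.

*Proof:* The ball of radius $R$ splits into at most $C(1+R/\rho_j)^m$ cells of diameter at most $\rho_j$. Apply Lemma 1 to the $n+1$ data sets with index $j$, and use (A2). Over both the data and a fresh $x$,

$$P(j(x)>j)\le R^{-q}+Cr_0^m+C(2^{-j}R)^m .$$

Take $R=2^{jm/(m+q)}$. Since $mq/(m+q)\ge10/7$ and $r_0^m\le2^{-10j/7}$, the right side is at most $C2^{-10j/7}$. By the definition of $\bar j$, it follows that

$$Ep_j\le C2^{-10j/7},\qquad Ep_\infty\le Cr_0^m. \tag{A.2}$$

As $4/3<10/7$, we get $E\sum_jp_jh_j\le Cc_1\epsilon$, with $C$ independent of $c_1$. Our choice of $q$ gives $r_0^{m(1-1/q)}\le\epsilon^{8/7}$. By Markov's inequality, the first bound in (A.1) holds with probability at least $0.98$ when $c_1$ and $\epsilon_0$ are small. Fix these constants.

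Now condition on $x$ and all inputs, which determine $j=j(x)$ and the weights. By (1.2), (A3) and $\sigma\le\rho_j^2$,

$$E\big(y_i(x)-J(\vartheta_{ji},x)\big)^2\le C\rho_j^4 .$$

An exact forward difference with step $\rho_j$ has error at most $\rho_j/2$. Hence the conditional mean of $Z(x)^2$ is at most $Cn$. Using (A.2),

$$EV\le Cn\sum_{j\le\bar j}2^{-10j/7}\big(4^jr^2+2^{4j/3}r^4\epsilon^{-2}\big)\le Cn\big(2^{4\bar j/7}r^2+r^4\epsilon^{-2}\big).$$

Finally, $2^{4\bar j/7}\le r_0^{-2m/5}=r_0^2\epsilon^{-2}$. Markov's inequality gives the second bound. ∎

**Lemma 3:** Fix a good model and a vector $\theta$ with $|\theta-\vartheta|\le r$. A probe satisfies

$$E|G|^2\le C\lambda n^3r^4\epsilon^{-2}. \tag{A.3}$$

If also $F(\theta)\le F(0)$, then

$$|EG+E_x\hat g-\nabla F(\theta)|\le\epsilon/36,\qquad E_x|\hat g|^2\le Cn\epsilon^2\mathcal T. \tag{A.4}$$

*Proof:* If $j(x_k)=l$, then $|\theta_k-\vartheta|\le2\rho_l$, and Taylor expansion at $\vartheta$ gives

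$$|J(\theta_k,x_k)-\hat J(\theta_k,x_k)|\le2\rho_l^2\big(1+Z(x_k)\big).$$

Since $\sigma^2\le\rho_l^4$, we obtain $E|G|^2\le9(\bar j+1)n^2V$. This proves (A.3), because $\bar j+1\le C\lambda$.

By the divergence theorem, $E_u[(n/h)f(\theta+hu)u]$ is the average of $\nabla f$ over the ball of radius $h$ about $\theta$ (see [6]). So for $j(x)<\infty$,

$$\big|E[G\mid x_k=x]+\hat g(x)-\nabla_\theta J(\theta,x)\big|\le h_{j(x)} .$$

For $j(x)=\infty$, both $G$ and $\hat g$ vanish. If $F(\theta)\le F(0)$, then $|\nabla F(\theta)|^2\le2(F(\theta)-\inf F)\le2$, and therefore

$$|\nabla_\theta J(\theta,x)|\le\sqrt2+1+|x| .$$

By Hölder's inequality, the inputs with $j(x)=\infty$ contribute at most $4p_\infty^{1-1/q}$ to the bias. The first part of (A.4) now follows from (A.1).

For the second part, $|\hat g(x)|\le4+|x|+\rho_{j(x)}Z(x)$ when $j(x)<\infty$, and $\rho_j^2\le\rho_j^4/h_j^2$. Thus $E_x|\hat g|^2\le C+2V\le Cnr^4\epsilon^{-4}$. ∎

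The lower bound needs a comparison of adaptive Gaussian experiments whose noise may be degenerate.

**Lemma 4:** Let $\Gamma$ be a standard Gaussian vector. For $k\le T$, let the vector $a_k$ and the numbers $\mu_k,v_k$ be measurable functions of $Y_1,\dots,Y_{k-1}$. Consider the two laws of $(Y_1,\dots,Y_T)$ given by

$$Y_k=\mu_k+a_k^\top\Gamma\qquad\text{and}\qquad Y_k=\mu_k+v_k+a_k^\top\Gamma.$$

Suppose that for every sequence $(Y_k)$ there is a vector $f$ with $|f|\le\varrho$ and $a_k^\top f=v_k$ for all $k$. Then the two laws are within $\varrho/2$ in total variation.

*Proof:* If $a_k=\sum_{l<k}c_la_l$, then $v_k=\sum_{l<k}c_lv_l$. In this case $Y_k$ is the same function of the past under both laws.

Otherwise, let $o_k=\sum_{l\le k}c_la_l$ be the next Gram–Schmidt unit vector. Given the past, $Y_k$ is equivalent to $\sum_{l\le k}c_l(Y_l-\mu_l)$, and $o_k^\top\Gamma$ is standard Gaussian. This statistic therefore has conditional law $\mathcal N(0,1)$ in the first experiment and $\mathcal N(\sum_{l\le k}c_lv_l,1)$ in the second. The latter mean equals $o_k^\top f$.

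By the chain rule and Bessel's inequality, the Kullback–Leibler divergence is $\frac12E\sum_k(o_k^\top f)^2\le\varrho^2/2$. Pinsker's inequality completes the proof. ∎

## APPENDIX B: PROOF OF THEOREM 1

*Part (a).* The reference batches use $nBN_0\le C\lambda n^2\mathcal T$ experiments. There are at most $C/(r\epsilon)$ learning phases, each with $B(\bar j+1)(n+1)S$ experiments. Since $r_0^{-m-1}\epsilon^{-1}=r_0^4\epsilon^{-6}$, they use at most $C\lambda^2n^2\mathcal T$ in total. The gradient phases use $KBN\le C\lambda^2n^3\mathcal T$.

*Part (b).* We exclude three events, each of probability at most $\delta/3$ when $C_1$ is large.

The first concerns the reuse of the reference batches. Every anchor is a lattice point of norm at most $6/\epsilon$, so there are at most $(Cn/\epsilon^2)^n$ possible anchors. For every learning phase, model index and possible anchor, generate an independent set of learning data in advance, and let the algorithm read the set it needs. By (A2) and (A3), this does not change the law of the run.

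Each of these potential models is independent of the reference batches. By Chebyshev's inequality, Hoeffding's inequality and (1.1), it satisfies

$$|\bar g-E_x\hat g|\le3\big(20\,E_x|\hat g|^2/N_0\big)^{1/2} \tag{B.1}$$

except with probability $e^{-cnB}$. The first event is that (B.1) fails for some potential model. Its probability is at most $KB(Cn/\epsilon^2)^ne^{-cnB}\le\delta/3$.

The second event is that some learning phase produces fewer than $0.8B$ good models. Given the past, the $B$ models are independent. By Lemma 2 and Hoeffding's inequality, this event has probability at most $Ke^{-cB}$.

For a good model, (A.3) and Chebyshev's inequality show that the average of its probes is within $\epsilon/36$ of $EG$ with conditional probability at least $0.95$. The third event is that this fails for more than $0.2B$ good models in some gradient phase. Its probability is also at most $Ke^{-cB}$.

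Suppose that none of these events occurs, and assume inductively that $F(\theta)\le F(0)$. By (3.3), (A.4) and (B.1), every good model has $|\bar g-E_x\hat g|\le\epsilon/36$. Hence at least $0.6B$ of the estimates are within $\epsilon/12$ of $\nabla F(\theta)$, and (1.1) gives

$$|g-\nabla F(\theta)|\le\epsilon/4.$$

If the algorithm stops, then $|\nabla F(\theta)|\le\epsilon$. Otherwise $\nabla F(\theta)^\top g/|g|\ge\epsilon/2$, so the update lowers $F$ by at least $\epsilon^2/4-\epsilon^2/8=\epsilon^2/8$. This continues the induction. Since $K\epsilon^2/8>1$, (A1) forces the algorithm to stop. ∎

## APPENDIX C: PROOF OF THEOREM 2

Auxiliary symbols in this appendix are local to it. Fix an integer $L\ge37$ with $60/(L+5)<\eta$. Put $d=4(L+5)^2$ and $n_0=d+1$. Our functions depend only on the first $d+1$ parameters, written $(t,y)\in\mathbb R\times\mathbb R^d$.

Let $b$ be a large multiple of $5$. Constants may now depend on $m$ and $L$, and $o(1)$ refers to $b\to\infty$. Set

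$$M=b/5,\quad \Lambda=b^{1/(L+2)},\quad \tau_j=b^{j+5},\quad w_j=b^{j+3}\Lambda^j,\quad D=\tau_L.$$

For $0\le j\le L$,

$$w_{j+1}=b\Lambda w_j,\qquad \Lambda w_{j+1}\le\tau_j,\qquad \tau_{j+1}\le w_j^2. \tag{C.1}$$

### A. The Average Performance

We construct a version of the nested channels of [14], [19] and prove the properties we need.

Let $\psi(s)=10s^3-15s^4+6s^5$ on $[0,1]$, extended by $0$ to the left and $1$ to the right. Let $\phi(s)=1-\psi(s-1)$. Since $\psi'$ is symmetric about $1/2$ and increases on $[0,1/2]$,

$$|\phi'|\ge\min\{\phi,1-\phi\}. \tag{C.2}$$

A *well* with depth $A$, center $z$ and width $w$ is the function $A\phi(|y-z|/w)$. Its *support* is the ball $|y-z|\le2w$. It is constant on its *plateau* $|y-z|\le w$.

The parameters of the wells vary with $t$, which we call time. A transition from $a$ to $a'$ on $[t_0,t_0+\tau]$ always follows $a+(a'-a)\psi((t-t_0)/\tau)$. At each time there is one *current well*, and the other wells are called *rooms*. The sum of all depths is $4D$ at $t=0$ and has derivative

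$$2\psi(t+1)-2\psi(t-6D).$$

This growth, whose rate is $2$ on $[0,6D]$, always goes to the current well.

A *block of level $j$* occupies a half-open time interval of length $5\tau_j$. It starts and ends with a current well of width $w_j$. For $j\ge1$ it has five phases of length $\tau_j$:

1. The current well, of depth $A$, is split into a room of depth $A-\tau_j$ and a new current well of depth $\tau_j$, with the same center and width. The room then widens to $w_{j+1}$, while the current well narrows to $w_{j-1}$.
2. The current well passes through $M$ consecutive blocks of level $j-1$.
3. The current well widens to $w_j$.
4. The depth of the room is transferred to the current well, and the room disappears.
5. The center of the current well moves by an independent random *displacement*, uniform in the ball of radius $\Lambda w_{j+1}$.

The center of a room never moves. A block of level $0$, called a *leaf*, consists of phase 5 alone, stretched over its whole interval.

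For $t\le0$ there is one well, with center $0$ and width $4D$. On $[0,D]$ it narrows to $w_L$. A block of level $L$ occupies $[D,6D)$. After that, the center and width stay fixed. Let $\mathcal E$ be the set of $(t,y)$ with $t\ge6D$ and $y$ in the support of this final well.

Let $H(0)=0$, $H'(t)=2\psi(t+1)-1$ and $Q(y)=\int_0^{|y|}\psi(s-3D)\,ds$. Define

$$\Phi(t,y)=H(t)+Q(y)-\sum_{\text{wells}}A(t)\,\phi\big(|y-z(t)|/w(t)\big). \tag{C.3}$$

At most $L+1$ wells are present at any time. The children of a block of level $j$ start and end with current depth in $[3\tau_j,5\tau_j]$. Hence the wells handled in a block of level $j$ have nonnegative depth at most $5\tau_{j+1}$. This also holds for $j=L$.

By induction on $j$, the supports of these wells stay within $2\Lambda w_{j+1}$ of the block's initial center. This is clear for leaves. In phase 2, the wells of the children stay within $2M\Lambda w_j=\frac25w_{j+1}$. In phases 3 and 4, the current well stays within $\frac25w_{j+1}+2w_j\le\frac12w_{j+1}$. The room stays within $2w_{j+1}$, and phase 5 adds at most $\Lambda w_{j+1}$. In particular:

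**(N)** In phases 2–4 of a block of level $j$, the current well and all rooms of lower level are supported within $w_{j+1}/2$ of the center of the block's room. For $t\ge D$, all wells are supported in $|y|\le2D$, where $Q=0$.

**Lemma 5:** For all displacements, $\Phi$ is $C^2$, $\|\nabla^2\Phi\|\le C$ and $\Phi(0)-\inf\Phi\le13D$. There is a constant $c_0>0$ such that $|\nabla\Phi|\ge c_0$ outside $\mathcal E$.

*Proof:* Transitions have vanishing first and second derivatives at their endpoints, and splitting does not change the sum in (C.3). So $\Phi$ is $C^2$. By (C.1), every well satisfies

$$|z'|+|w'|\le C,\quad |z''|+|w''|\le C/w,\quad A\le Cw^2,\quad |A'|\le Cb\le Cw,\quad |A''|\le C.$$

For the third bound, note that the current well has $A\le7\tau_j$ and $w\ge w_{j-1}$ in phases 1 and 3. By the chain rule, the Hessian of a well is at most $C(|A''|+|A'|/w+A/w^2)\le C$. The Hessians of $H$ and $Q$ are bounded too. The gap bound follows from $\Phi(0)=-4D$ and $\Phi\ge-16D-2$.

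For $t\le0$, we have $\partial_t\Phi=-1$ if $|y|\le4D$, and $|\nabla_y\Phi|\ge1$ otherwise. For $t\ge6D$, we have $\partial_t\Phi=1$ outside $\mathcal E$.

Let $0\le t<6D$ and $\gamma=|\nabla_y\Phi|$. By (N), the terms of (C.3) with nonzero $y$-gradient at a given point are concentric, and all their gradients point outward. Thus

$$\gamma\ge\sum_{\text{wells}}A|\phi'|/w .$$

Consequently, the motion of the centers and widths contributes at most $C\gamma$ to $|\partial_t\Phi|$. The rest of $\partial_t\Phi$ is

$$X=1-2\phi_c+\beta(\phi_r-\phi_c).$$

Here $\phi_c$ is the value of $\phi$ for the current well. The last term occurs only in phase 4, where $\beta\in[0,10b]$ is the transfer rate and $\phi_r\ge\phi_c$ is the value for the room.

The current well always has $A\ge w$, and it has $A\ge bw$ in phase 4. So (C.2) gives $(1+\beta)\min\{\phi_c,1-\phi_c\}\le11\gamma$. If $\phi_c\le1/2$, then $X\ge1-22\gamma$. Otherwise, $X\le-1+(2+\beta)(1-\phi_c)\le-1+22\gamma$. In both cases $|\partial_t\Phi|\ge1-C\gamma$, which proves the claim. ∎

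Number the $M^L$ leaves in order, and let leaf $i$ occupy $[s_i,s_i')$. Its *ancestors* are the blocks containing it, including itself. Define:

- $\mathcal F_i$, the $\sigma$-field of the displacements completed by time $s_i$;
- $V_i$, the set of $(t,y)$ with $t\in[s_i,s_i')$ and $y$ in the support of the current well;
- $U_i$, the set of $(t,y)$ with $t\ge s_i'$ and $y$ in the support of a well that is not the room of an ancestor;
- $\Phi_i$, the function obtained from (C.3) by deleting, for $t\ge s_i$, all wells except the rooms of the ancestors.

The function $\Phi_i$ is $\mathcal F_i$-measurable, the sets $V_i$ are disjoint, and $\mathcal E\subset U_i$. Moreover,

$$\Phi=\Phi_i\ \text{ outside }U_i\cup V_i,\qquad |\Phi-\Phi_i|\le5\tau_1\ \text{ on }V_i. \tag{C.4}$$

**Lemma 6:** For every fixed $(t,y)$, $P\big((t,y)\in U_i\mid\mathcal F_i\big)\le(L+1)(2/\Lambda)^d$.

*Proof:* Let $t\ge s_i'$, and consider a well counted in $U_i$, of width $w$ at time $t$. We claim that its center includes, as a summand, the completed displacement of an ancestor with radius at least $\Lambda w$.

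A room of level $j$ has $w\le w_{j+1}$. Its block is not an ancestor, so it began after the ancestor of level $j$ ended. That ancestor's displacement has radius $\Lambda w_{j+1}$.

For the current well, let $j$ be the lowest level of a block containing $t$, so that $w\le w_j$. If $j\ge1$, the ancestor of level $j-1$ has ended, and its displacement has radius $\Lambda w_j$. If $j=0$, use leaf $i$. If $t\ge6D$, use the block of level $L$.

In every case, the displacement is independent of $\mathcal F_i$ and of all other displacements. Conditioning on these, the support contains $y$ with probability at most $(2/\Lambda)^d$. Sum over the wells. ∎

### B. The Dependence on the Inputs

We shall take

$$J(\theta,x)=c_2D^{-1}\tilde J(\sqrt D\,\theta,\sqrt D\,x),$$

where $\tilde J-\Phi$ has mean zero over the input and Hessian norm at most $1$. By Lemma 5, (A1) holds for a small constant $c_2\le1/13$.

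Let $b$ be the largest multiple of $5$ with $c_0c_2D^{-1/2}>\epsilon$. Then $D=b^{L+5}\asymp\epsilon^{-2}$. We work in the scaled variables from now on, where success requires an output in $\mathcal E$.

Suppose that the budget is less than $\epsilon^\eta\mathcal T$. Pad the run to $T=\lceil\epsilon^\eta\mathcal T\rceil+1$ experiments, the last of which is made at the output. Put $\ell_0=D^{m/(2m+10)}$, so that $D\ell_0^4\asymp\epsilon^{-\kappa_m}$.

We first treat the case $\sigma^2<\epsilon^{20/(m+5)}$, and take $\zeta_k=0$. By the choice of $L$, for small $\epsilon$,

$$T\le b^{-30}D\ell_0^4\le D^3. \tag{C.5}$$

Let $j_*$ be the largest $j$ with $w_{j+1}\le\ell_0$, and put $\ell=w_{j_*+1}$. Since $b^6\le D^{1/7}\le\ell_0=o(\sqrt D)$, we have $1\le j_*\le L$ and $\ell\le\ell_0\le b^2\ell$.

Call the $M^{L-j_*}$ blocks of level $j_*$ *groups*, and number them in order. If group $g$ starts at time $t_g$ with center $z_g$, let

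$$\chi_g(t,y)=\phi\Big(\frac{|2(t-t_g)-3\tau_{j_*}|}{\tau_{j_*}}\Big)\,\phi\Big(\frac{2|y-z_g|}\ell\Big).$$

By (N), $\chi_g=1$ on $V_i$ for every leaf $i$ of the group. From the middle of phase 1 onward, the room of the group has width at least $\ell/2$. So $\chi_g$ is supported in the support of that room. In particular,

$$\operatorname{supp}\chi_{g'}\subset U_i\quad\text{if leaf }i\text{ belongs to a group }g<g'. \tag{C.6}$$

Choose $N\asymp(\sqrt D/\ell)^m$ points $o_a\in\mathbb R^m$ such that the $2N$ balls of radius $2\ell$ about $\pm o_a$ are disjoint and lie in $|x|\le\sqrt D$. The input is

$$x=\pm(o_a+\ell u),$$

where the sign, the index $a$ and the point $u$ of the unit ball are independent and uniform. After rescaling, this law is supported in the unit ball.

Let $\Gamma_{ga\alpha}$ be independent standard Gaussian variables, where $\alpha$ ranges over multi-indices of degree $|\alpha|\le T$. With $\omega=\ell^2/b$, define

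$$\xi_g\big(\pm(o_a+\ell u)\big)=\pm\,\omega\,\phi(|u|)\sum_\alpha4^{-|\alpha|}\Gamma_{ga\alpha}u^\alpha\qquad(|u|\le2),$$

and $\xi_g=0$ elsewhere. Finally, put

$$\tilde J(\theta,x)=\Phi(\theta)+\sum_g\chi_g(\theta)\xi_g(x).$$

Each group thus has its own independent dependence on the input. Since $\xi_g$ is odd, $E_x\tilde J=\Phi$.

The number of pairs $(g,a)$ is polynomial in $b$. So with probability $1-o(1)$, all coefficients satisfy $|\Gamma_{ga\alpha}|\le(1+|\alpha|)\ln b$. On this event, derivatives of $\xi_g$ of order $p\le2$ are at most $C\omega\ell^{-p}\ln b$. Those of $\chi_g$ are at most $C\ell^{-p}$, and the $\chi_g$ have disjoint supports. Hence $\|\nabla^2(\tilde J-\Phi)\|\le C(\ln b)/b\le1$.

The random problem therefore satisfies (A1)–(A3) with probability $1-o(1)$. It suffices to show that the algorithm succeeds on it with probability $o(1)$.

### C. Nearly Equal Inputs

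Write $x_k=\pm(o_{a_k}+\ell u_k)$. Let $S=\lfloor N/b\rfloor$, which is large because $N\ge c\ell_0^5$. Give experiment $k$ the weight

$$\pi_k=\prod_{k'\le T:\ 0<|k'-k|<S,\ a_{k'}=a_k}\frac{50m}{|u_k-u_{k'}|^2}.$$

Every factor exceeds $1$. Except with probability $T^{-2}$, all distances $|u_k-u_{k'}|$ are at least $T^{-2}$. Since $m\ge2$,

$$E\big[\min\{|u_k-u_{k'}|^{-2},T^4\}\mid u_k\big]\le C\ln T .$$

Given $x_k$, the other inputs are independent. The weight formed with these truncated factors therefore has mean at most $(1+C\ln T/N)^{2S}\le2$. By Markov's inequality, with probability $1-o(1)$ the $u_k$ are distinct and

$$\sum_{k\le T}\pi_k\le bT. \tag{C.7}$$

Fix such an input sequence, and fix the seed. The algorithm is now a deterministic function of the measurements, even if it is clairvoyant.

### D. The Cost of Passing a Leaf

Put $\Pi=\omega^2/(b\tau_1^2)$. Say that leaf $i$, in group $g$, is *passed cheaply* if some $\theta_k$ lies in $U_i$ and the experiments before the first such $k$ satisfy both of the following:

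(i) those in $\operatorname{supp}\chi_g$ have indices that differ by less than $S$;

(ii) those in $V_i$ have total weight at most $\Pi$.

**Lemma 7:** Uniformly in $i$ and in the fixed inputs and seed, leaf $i$ is passed cheaply with probability $o(1)$.

*Proof:* Consider a comparison run in which the measurements come from $\Phi_i+\sum_{g'\le g}\chi_{g'}\xi_{g'}$. Its parameter vectors depend only on $\mathcal F_i$ and the Gaussian coefficients. By Lemma 6 and (C.5), it visits $U_i$ with probability at most

$$D^3(L+1)(2/\Lambda)^d=o(1).$$

Now fix all displacements. Stop both runs just before measuring the first experiment that lies in $U_i$ or would violate (i) or (ii). The stopped record determines whether the leaf is passed cheaply.

By (C.4) and (C.6), before the stop the two measurement rules differ only by the shifts $v_k=(\Phi-\Phi_i)(\theta_k)$. These satisfy $|v_k|\le5\tau_1$, and they vanish unless $\theta_k\in V_i$, in which case $\chi_g(\theta_k)=1$. We reproduce these shifts by changing the coefficients of $\xi_g$.

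Let $\mathcal K_a$ be the set of measured experiments in $\operatorname{supp}\chi_g$ with $a_k=a$. For $k\in\mathcal K_a$, put

$$f_k(u)=\prod_{k'\in\mathcal K_a\setminus\{k\}}\frac{(u-u_{k'})^\top(u_k-u_{k'})}{|u_k-u_{k'}|^2}.$$

Add $\omega^{-1}\sum_{k\in\mathcal K_a}\pm v_kf_k$, with the sign of $x_k$ in each term, to the polynomial with indices $(g,a)$. Doing this for every $a$ shifts each measured value by exactly $v_k$.

The norm $\|\sum_\alpha f_\alpha u^\alpha\|=\sum_\alpha4^{|\alpha|}|f_\alpha|$ is submultiplicative, and it bounds the Euclidean norm of the corresponding change in $\Gamma$. Each factor of $f_k$ has norm at most $5\sqrt m/|u_k-u_{k'}|$. Using the Cauchy–Schwarz inequality, $|\mathcal K_a|\le2^{|\mathcal K_a|-1}$, (i) and (ii), the squared Euclidean norm of the total change is at most

$$\omega^{-2}\sum_a|\mathcal K_a|\sum_{k\in\mathcal K_a}v_k^2\|f_k\|^2\le\omega^{-2}\sum_kv_k^2\pi_k\le\frac{25\tau_1^2\,\Pi}{\omega^2}=\frac{25}b .$$

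This holds along every sequence of measurements. By Lemma 4, applied with zero observations after the stop, the stopped records are within $\frac52b^{-1/2}$ in total variation. Averaging over the displacements proves the lemma. ∎

### E. Completion of the Proof

Consider a successful run. For $1\le g\le M^{L-j_*}+1$, let $k_g$ be the first $k$ with

$$\theta_k\in\mathcal E\cup\bigcup_{g'\ge g}\operatorname{supp}\chi_{g'}.$$

These indices are nondecreasing and at most $T$. If leaf $i$ is in group $g$, then (C.6) and $\mathcal E\subset U_i$ show that $U_i$ is visited no later than $k_{g+1}$. All earlier experiments in $\operatorname{supp}\chi_g$ have indices in $[k_g,k_{g+1})$.

Condition (i) can therefore fail only in groups with $k_{g+1}-k_g>S$, and there are at most $T/S$ of these. By (C.7) and the disjointness of the $V_i$, condition (ii) fails for at most $bT/\Pi$ leaves. All groups have equally many leaves, so the fraction of leaves not passed cheaply is at most

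$$\frac T{SM^{L-j_*}}+\frac{bT}{\Pi M^L}. \tag{C.8}$$

We have $M^{L-j_*}\ge cD/(b\ell)$, $D^{m/2}=\ell_0^{m+5}$ and $\Pi=\ell^4b^{-15}$. Hence

$$SM^{L-j_*}\ge cb^{-2}D^{1+m/2}\ell^{-m-1}\ge cb^{-2}D\ell_0^4,$$

$$\Pi M^L/b\ge cb^{-21}D\ell^4\ge cb^{-29}D\ell_0^4.$$

By (C.5), the fraction (C.8) is $o(1)$. A successful run thus passes at least half of the leaves cheaply. By Lemma 7 and Markov's inequality, success has probability $o(1)$. This proves (a) when $\sigma^2<\epsilon^{20/(m+5)}$.

Finally, let $\sigma^2\ge\epsilon^{20/(m+5)}$. For small $\epsilon$ we now have $T\le b^{-30}\sigma^2D^3$. Take $\tilde J=\Phi$, zero inputs and i.i.d. Gaussian errors, whose scaled standard deviation is $\omega=\sigma D/c_2$. Put $\pi_k=1$ and $\Pi=\omega^2/(b\tau_1^2)$, and drop condition (i).

Each experiment now has its own Gaussian coordinate, and changing that coordinate by $v_k/\omega$ produces the shift $v_k$. The squared norm of the total change is again at most $25/b$, so Lemma 7 holds. In a successful run, the fraction of leaves not passed cheaply is at most

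$$\frac{T}{\Pi M^L}\le \frac{Cb^{18}\,T}{\sigma^2D^3}=o(1).$$

Success again has probability $o(1)$. This proves (b) and the remaining case of (a). ∎

## REFERENCES

[1] B. Awerbuch and R. Kleinberg, "Online linear optimization and adaptive routing," *J. Comput. Syst. Sci.*, vol. 74, pp. 97–114, 2008.

[2] N. S. Bakhvalov, "On the approximate calculation of multiple integrals" (1959), English translation in *J. Complexity*, vol. 31, pp. 502–516, 2015.

[3] N. Bhavsar and L. A. Prashanth, "Nonasymptotic bounds for stochastic optimization with biased noisy gradient oracles," *IEEE Trans. Automatic Control*, vol. 68, 2023.

[4] J. Blanchet, H. Chen, Y. Lu and L. Ying, "When can regression-adjusted control variates help? Rare events, Sobolev embedding and minimax optimality," *NeurIPS*, 2023.

[5] C. Fang, C. J. Li, Z. Lin and T. Zhang, "SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator," *NeurIPS*, 2018.

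[6] A. D. Flaxman, A. T. Kalai and H. B. McMahan, "Online convex optimization in the bandit setting: Gradient descent without a gradient," *SODA*, 2005.

[7] S. Ghadimi and G. Lan, "Stochastic first- and zeroth-order methods for nonconvex stochastic programming," *SIAM J. Optim.*, vol. 23, pp. 2341–2368, 2013.

[8] D. Hsu and S. Sabato, "Loss minimization and parameter estimation with heavy tails," *J. Mach. Learn. Res.*, vol. 17, 2016.

[9] J. Kiefer and J. Wolfowitz, "Stochastic estimation of the maximum of a regression function," *Ann. Math. Statist.*, vol. 23, pp. 462–466, 1952.

[10] E. B. Kosmatopoulos and A. Kouvelas, "Large scale nonlinear control system fine-tuning through learning," *IEEE Trans. Neural Networks*, vol. 20, no. 6, 2009.

[11] E. B. Kosmatopoulos, M. Papageorgiou, A. Vakouli and A. Kouvelas, "Adaptive fine-tuning of nonlinear control systems with application to the urban traffic control strategy TUC," *IEEE Trans. Control Systems Technology*, vol. 15, pp. 991–1002, 2007.

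[12] F. Nobile, M. Raviola and N. Schaeffer, "Stochastic gradient with least-squares control variates," arXiv:2507.20981.

[13] C. J. Oates, M. Girolami and N. Chopin, "Control functionals for Monte Carlo integration," *J. R. Statist. Soc. B*, vol. 79, pp. 695–718, 2017.

[14] W. Ou, A. Paudice and X. Wang, "Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization," arXiv:2612.42959.

[15] A. Ryabchenko, J. Qian and W. Mou, "Adaptively incorporating directional hints into zeroth-order optimization," arXiv:2609.08277.

[16] J. C. Spall, "Multivariate stochastic approximation using a simultaneous perturbation gradient approximation," *IEEE Trans. Automatic Control*, vol. 37, pp. 332–341, 1992.

[17] S. A. Vavasis, "Black-box complexity of local minimization," *SIAM J. Optim.*, vol. 3, pp. 60–80, 1993.

[18] Y. Xia and X.-T. Yuan, "On global joint lower bounds in zeroth-order nonconvex optimization," arXiv:2610.19652.

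[19] H. Zhou, C. Liu and T. Suzuki, "Gradient descent is optimal for nonconvex optimization when $d\ge7$," arXiv:2612.39689.
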